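\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Li}{\operatorname{Li}_2}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Moments, limit laws, and upper tail of entanglement capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean capacity of entanglement is known exactly for the Hilbert-Schmidt and Bures-Hall ensembles. We study its distribution over both ensembles, for subsystem dimensions $2\le m\le n$. Every integer moment is expressed as a finite sum. We obtain the leading terms of the mean and the variance in closed form and bound all higher cumulants, uniformly in $m$ and $n$. As a consequence, the capacity is asymptotically Gaussian whenever $m\to\infty$. For fixed $m$ and $n\to\infty$ its limit law is chi-square. When $m\to\infty$ with $m/n$ bounded away from zero, we also find the logarithmic asymptotics of the upper tail for deviations $1/n\ll t\ll\ln^2m$. The tail turns from Gaussian to exponential at an explicit threshold of order $1/\ln^2m$.
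\end{abstract}

\noindent{\it Keywords}: entanglement capacity, Hilbert-Schmidt ensemble, Bures-Hall ensemble, cumulants, central limit theorem, large deviations

\section{Introduction}
Random states provide the benchmark against which the entanglement of a given bipartite state is judged. Such a comparison needs both the typical value of an entanglement indicator and the probability of departing from it. For von Neumann entropy, the mean formula of Page~\cite{Page} has been followed by exact higher cumulants~\cite{WeiBH,HW25}. Coulomb gas calculations describe the tails of R\'enyi entropies over the Hilbert-Schmidt ensemble~\cite{NMV} and of purity over the Bures-Hall ensemble~\cite{BN}. Less is known about the capacity of entanglement~\cite{YQ}. Its Hilbert-Schmidt average was computed for small systems in~\cite{Boer}, and an annealed version together with its planar limit in~\cite{Oku}. Wei~\cite{Wei} obtained the exact average over both ensembles, as well as its limits $\pi^2/3-11/4$ and $\pi^2/6-1$ at a fixed dimension difference. Related work treats fermionic Gaussian states~\cite{BNP,HW23} and states with an energy constraint~\cite{Arias}. The variance and higher statistics of capacity were posed as a problem in~\cite{Wei}, and its higher cumulants appear again as a goal in~\cite{HWWF}.

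This work addresses that problem for both ensembles. We give a finite formula for each moment, and an elementary expression for the leading variance at every ratio of dimensions. The two limits of~\cite{Wei} are strengthened to a central limit theorem with no condition on the growth of the larger dimension. For comparable dimensions we also determine the upper tail, from just beyond the scale of fluctuations to any order smaller than the maximal capacity. We are not aware of earlier results on the variance, limit laws, or tail asymptotics of capacity for these two ensembles.

Section~\ref{sec:res} fixes the notation and states the results. The moments are in proposition~\ref{p1}, the uniform estimates in proposition~\ref{p2}, the limit laws in corollary~\ref{c1}, and the tail in proposition~\ref{p3}. Section~\ref{sec:proof} contains the proofs, and section~\ref{sec:con} lists remaining questions. The contour integrals that produce the constants are evaluated in appendix~\ref{app}.

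\section{Problem formulation and main results}\label{sec:res}
Let the two subsystems have dimensions $2\le m\le n$, and let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of the reduced density matrix of the smaller one. We put $\theta=0$ for the Hilbert-Schmidt (HS) ensemble and $\theta=1$ for the Bures-Hall (BH) ensemble, and write
\[
\alpha=n-m,\qquad a=\alpha-\frac\theta2,\qquad d=mn-\frac{\theta m^2}{2},\qquad c=\frac mn,\qquad q=1-(1-c)^{1+\theta}.
\]
The eigenvalue density~\cite{SZ,SK,Wei} is proportional to
\begin{equation}\label{eq:ens}
\delta\Big(1-\sum_{i}\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+\lambda_j)^\theta}\prod_i\lambda_i^{a},\qquad\lambda_i>0 .
\end{equation}
The capacity is the variance of $-\ln\lambda_i$ under the weights $\lambda_i$,
\begin{equation}\label{eq:C}
C=\sum_i\lambda_i\ln^2\lambda_i-S^2,\qquad S=-\sum_i\lambda_i\ln\lambda_i .
\end{equation}
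The ensemble mean, variance, and $k$-th (joint) cumulant are denoted by $\E$, $\V$, and $\kappa_k$.

For the exact result, let $e_i$ be the coordinate vectors, put $\ell_i=a+i$ for $1\le i\le m$, and define
\[
Z(z)=\prod_{i=1}^m\Gamma(z_i)\prod_{i<j}\frac{z_j-z_i}{(z_j+z_i)^\theta},\qquad
(\mathcal DF)(z)=\sum_{i<j}\big((\partial_i-\partial_j)^2F\big)(z+e_i+e_j).
\]

\begin{prop}\label{p1}
For both ensembles and every integer $k\ge1$,
\begin{equation}\label{eq:mom}
\E[C^k]=\frac{\Gamma(d)}{\Gamma(d+2k)}\,\frac{(\mathcal D^kZ)(\ell)}{Z(\ell)} .
\end{equation}
\end{prop}

This is proved in section~\ref{sec:mom}. The case $k=1$ is another form of the averages in~\cite{Wei}, and the case $k=2$ gives the exact variance.

\begin{remark}
For $m=n=2$ the sum in~\eqref{eq:mom} has a single term. The reflection formula for $\Gamma$ gives
\[
\E_{\rm HS}[C]=\frac{\pi^2}{30},\quad \V_{\rm HS}[C]=\frac{\pi^4}{180}-\frac{\pi^2}{30}-\frac15,\qquad
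\E_{\rm BH}[C]=\frac{\pi^2}{16}-\frac13,\quad \V_{\rm BH}[C]=\frac{9\pi^4}{256}-\frac{3\pi^2}{10}-\frac49 .
\]
\end{remark}

The behavior in large dimensions is expressed through the dilogarithm $\Li(q)=\sum_{k\ge1}q^k/k^2$ and
\[
g=\sum_{k\ge1}\frac{q^k}{k(k+1)}=1+\frac{1-q}{q}\ln(1-q).
\]
For the Hilbert-Schmidt ensemble, where $q=c$, put
\begin{equation}\label{eq:HS}
\mu=2\Li(c)-(1+c)g-\frac c2-\frac{c^2}4,\qquad
\sigma^2=1-\frac c2+\frac{(1-c)^2}{c}\Big(g+\frac c2\Big)\Big(1-g-\frac c2\Big).
\end{equation}
For the Bures-Hall ensemble, where $q=c(2-c)$, put
\begin{equation}\label{eq:BH}
\mu=\Li(q)-g,\qquad \sigma^2=1+\frac{2(1-q)}{q}\,g(1-g).
\end{equation}
Since $q/2\le g\le q$, in both cases $\mu=O(c)$, and $\sigma^2$ is bounded and at least $5/12$ for $0<c\le1$.

\begin{prop}\label{p2}
For both ensembles, uniformly in $2\le m\le n$,
\begin{equation}\label{eq:cum}
\E[C]=\mu+O\Big(\frac1{mn}\Big),\qquad
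\V[C]=\frac{\sigma^2}{n^2}\Big(1+O\Big(\frac1m\Big)\Big),\qquad
\kappa_k(C)=O\Big(\frac{m^{2-k}}{n^{k}}\Big)\quad(k\ge3).
\end{equation}
The first two implied constants are absolute, and the third depends only on $k$.
\end{prop}

\begin{coro}\label{c1}
The following limits hold for both ensembles, in distribution and with all moments.
\begin{enumerate}
\item[(i)] If $m\to\infty$ and $n\ge m$ is arbitrary, then $n(C-\mu)/\sigma\to N(0,1)$.
\item[(ii)] If $m$ is fixed and $n\to\infty$, then $mnC\to\chi^2_{m^2-1}$.
\end{enumerate}
\end{coro}

Both statements are proved in section~\ref{sec:cum}. The function $\mu$ in~\eqref{eq:HS} is the planar capacity of~\cite{Oku}. Part (ii) shows that the power $m^{2-k}$ in the uniform bound~\eqref{eq:cum} cannot be lowered. For $m=n$, part (i) refines the limits of~\cite{Wei} to
\[
m\Big(C-\frac{\pi^2}3+\frac{11}4\Big)\to N\Big(0,\frac12\Big)\quad\text{(HS)},\qquad
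m\Big(C-\frac{\pi^2}6+1\Big)\to N(0,1)\quad\text{(BH)}.
\]

The largest possible capacity is of order $\ln^2m$. The last result covers the upward deviations between the fluctuation scale $1/n$ and this order.

\begin{prop}\label{p3}
Let $m\to\infty$ with $m/n$ bounded away from zero, and let $t=t_m$ satisfy $nt\to\infty$ and $t=o(\ln^2m)$. Put $t_*=\sigma^2d/(n^2\ln^2m)$. For both ensembles,
\begin{equation}\label{eq:tail}
-\ln\PP(C\ge\mu+t)=(1+o(1))\,I(t),\qquad
I(t)=\begin{cases}\dfrac{n^2t^2}{2\sigma^2},&t\le t_*,\\[3mm]
\dfrac{d}{\ln^2m}\Big(t-\dfrac{t_*}2\Big),&t\ge t_* .\end{cases}
\end{equation}
\end{prop}

The proof occupies sections~\ref{sec:tilt} and~\ref{sec:tail}. For $m=n$ the threshold is $t_*=1/(2\ln^2m)$ in both ensembles. Beyond the threshold, the rate is attained by spectra with one exceptionally large eigenvalue. This mechanism was identified for R\'enyi entropies and purity in~\cite{NMV,BN}. The rate found there for purity has a corner at the transition, whereas $I$ is continuously differentiable.

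\section{Derivation of capacity statistics}\label{sec:proof}
We first pass to an ensemble without trace constraint and estimate the joint cumulants of its spectral moments of complex order. Differentiating in the order gives proposition~\ref{p2}. The tail then follows from a convexity argument. We write $A\lesssim B$ for $A=O(B)$, and all contour integrals carry a factor $1/(2\pi\mathrm i)$ per variable.

\subsection{Moment relations}\label{sec:mom}
Let $r$ be a gamma variable of shape $d$ and scale $1$, independent of $\lambda$, and put $x_i=r\lambda_i$. By homogeneity of~\eqref{eq:ens}, the density of $x$ on $0<x_1<\dots<x_m$ is proportional to
\begin{equation}\label{eq:ind}
\prod_{i<j}\frac{(x_i-x_j)^2}{(x_i+x_j)^\theta}\prod_ix_i^ae^{-x_i}.
\end{equation}
The next integral is a standard consequence of the determinantal and Pfaffian structures of the two ensembles, cf.~\cite{deB,FK}.

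\begin{lemma}\label{l1}
If all $\Re z_j>0$, then
\begin{equation}\label{eq:Z}
\int_{0<x_1<\dots<x_m}\det\big[x_i^{z_j-1}\big]\prod_{i<j}\frac{x_j-x_i}{(x_j+x_i)^\theta}\prod_ie^{-x_i}\dd x=Z(z).
\end{equation}
\end{lemma}

\begin{proof}
For $\theta=0$, Andr\'eief's identity gives $\det[\Gamma(z_j+i-1)]=Z(z)$. Let $\theta=1$ and let $m$ be even. By antisymmetry we may replace the determinant by $\prod_ix_i^{z_i-1}$ and integrate over $(0,\infty)^m$. Schur's identity writes the product over $i<j$ as $\operatorname{Pf}[(x_j-x_i)/(x_j+x_i)]$. Each term of the Pfaffian factorizes into the beta integrals
\[
\int_0^\infty\!\!\int_0^\infty x^{z_i-1}y^{z_j-1}\frac{y-x}{y+x}e^{-x-y}\dd x\dd y=\Gamma(z_i)\Gamma(z_j)\frac{z_j-z_i}{z_j+z_i}.
\]
A second use of Schur's identity gives $Z(z)$. For odd $m$, border both Pfaffians by a column of ones.
\end{proof}

At $z=\ell$ the integrand of~\eqref{eq:Z} is~\eqref{eq:ind}. The operator $\mathcal D$ multiplies each monomial of the determinant by the same symmetric function,
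\[
\sum_{i<j}x_ix_j(\ln x_i-\ln x_j)^2=r^2C .
\]
Hence $(\mathcal D^kZ)(\ell)/Z(\ell)=\E[r^{2k}]\,\E[C^k]$, which proves proposition~\ref{p1}.

For the asymptotic results we use
\[
P_s=\sum_i(x_i/n)^s,\qquad T_j=\partial_s^jP_s\big|_{s=1},\qquad C=\frac{T_2}{T_0}-\frac{T_1^2}{T_0^2}.
\]
Multiplying the determinant in~\eqref{eq:Z} by $\sum_ix_i^s$ gives the sum of its $m$ shifts $z\mapsto z+se_i$. Therefore, as long as all arguments have positive real part,
\begin{equation}\label{eq:shift}
\E[P_{s_1}\cdots P_{s_k}]=n^{-s_1-\dots-s_k}\sum_{i_1,\dots,i_k}\frac{Z(\ell+s_1e_{i_1}+\dots+s_ke_{i_k})}{Z(\ell)}.
\end{equation}
We turn this sum into nested contour integrals, as is done for Macdonald difference operators in~\cite{BG}. Define
\begin{align*}
\varphi_s(z)&=\frac{n^{-s}}{s}\frac{\Gamma(z+s)}{\Gamma(z)}\Big(1+\frac s{2z}\Big)^\theta\prod_{i=1}^m\frac{z+s-\ell_i}{z-\ell_i}\Big(\frac{z+\ell_i}{z+s+\ell_i}\Big)^\theta,\\
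1+D_{s,t}(z,w)&=\Big(1+\frac{st}{(w-z-s)(w-z+t)}\Big)\Big(1+\frac{st}{(w+z)(w+z+s+t)}\Big)^\theta .
\end{align*}

\begin{lemma}\label{l2}
Let $s_1,\dots,s_k\ne0$. Let $\Omega_1,\dots,\Omega_k$ be bounded open sets with piecewise smooth, positively oriented boundaries $\cC_j$, such that
\begin{enumerate}
\item[(a)] $\Omega_j$ contains $\ell_i+\sum_{l\in L}s_l$ for all $i$ and all $L\subseteq\{1,\dots,j-1\}$;
\item[(b)] for $j<l$, the curves $\cC_l-s_j$ and $\cC_l+s_l$ do not meet $\overline\Omega_j$;
\item[(c)] $\Re z>\sum_l\max(0,-\Re s_l)$ on every $\overline\Omega_j$.
\end{enumerate}
Then, with the sum running over the connected graphs $\mathcal G$ on $\{1,\dots,k\}$,
\begin{equation}\label{eq:graph}
\kappa_k(P_{s_1},\dots,P_{s_k})=\sum_{\mathcal G}\oint_{\cC_1}\!\!\cdots\oint_{\cC_k}\prod_{\{j<l\}\in\mathcal G}D_{s_j,s_l}(z_j,z_l)\prod_j\varphi_{s_j}(z_j)\dd z_j .
\end{equation}
\end{lemma}

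\begin{proof}
For any vector $\ell$ with distinct entries, the residue of $\varphi_s$ at $\ell_i$ is $n^{-s}Z(\ell+se_i)/Z(\ell)$. Moreover, replacing $\ell$ by $\ell+se_i$ multiplies $\varphi_t(w)$ by $1+D_{s,t}(\ell_i,w)$. Now integrate
\[
\prod_j\varphi_{s_j}(z_j)\prod_{j<l}\big(1+D_{s_j,s_l}(z_j,z_l)\big)
\]
over $z_1,\dots,z_k$ in this order. By (a)--(c), the poles enclosed at each step are those at the entries of the current shifted vector. The result is~\eqref{eq:shift} for generic $s_j$, and by continuity for all $s_j$. The same holds for each subfamily of the variables. Expanding the product over pairs writes each moment as a sum over graphs, in which the integral factorizes over connected components. The moment-cumulant relation gives~\eqref{eq:graph}.
\end{proof}

\subsection{Cumulants of spectral moments}
On the right half-plane cut along $[1-c,1]$, let
\[
X(z)=z\Big(1+\frac q{z^{1+\theta}-1}\Big),\qquad B(z,w)=\frac1{(z-w)^2}+\frac\theta{(z+w)^2}.
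\]
Powers of $X$ are defined by the principal logarithms of its two factors. For $c<1$ and disjoint nested contours around the cut, put
\begin{equation}\label{eq:MK}
M(s)=\frac1s\oint X(z)^s\dd z,\qquad K(s,t)=\oint\!\!\oint X(z)^sX(w)^tB(z,w)\dd z\dd w .
\end{equation}
When $\Re s,\Re t>0$, dominated convergence allows us to use the boundaries of the triangles $\Delta_1$ and $\Delta_2$, where
\[
\Delta_j=\{0<\Re z<j+1,\ |\Im z|<j\Re z\}.
\]
With these contours, $M$ and $K$ extend continuously to $c=1$.

\begin{lemma}\label{l3}
Fix $k\ge2$. There is an $m_0$ such that, uniformly for $n\ge m\ge m_0$ and $|s_j-1|\le1/(32k^2\sqrt c)$,
\[
\E[P_{s_1}]=nM(s_1)+O(1/m),\quad \kappa_2(P_{s_1},P_{s_2})=K(s_1,s_2)+O(1/m),
\]
and $\kappa_j(P_{s_1},\dots,P_{s_j})=O(m^{2-j})$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $k$. Suppose that $|s|\ge1/2$, that $|\Im z|\le k\Re z$, and that $|z|$ and all $|z-\ell_i|$ exceed a large constant times $|s|$. With $u=z+(s-1+\theta)/2$ we claim
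\begin{equation}\label{eq:mid}
s\varphi_s(z)=X(u/n)^s\exp O\Big(\frac{|s|^3}{|z|^2}+\sum_i\frac{|s|^3}{|z-\ell_i|^3}\Big).
\end{equation}
Indeed, the midpoint rule and $(\ln\Gamma)'(z)=\ln(z-\frac12)+O(z^{-2})$ replace $\Gamma(z+s)(1+s/2z)^\theta/\Gamma(z)$ by $u^s$. The midpoint rule in $v$ and in $i$ replaces $\sum_i\int_0^s(z+v-\ell_i)^{-1}\dd v$ by $s\ln\frac{u-\alpha}{u-n}$. For $\theta=1$ it also replaces $\sum_i\int_0^s(z+v+\ell_i)^{-1}\dd v$ by $s\ln\frac{u+n}{u+\alpha}$. Each error is of the size stated in~\eqref{eq:mid}.

By the maximum principle it suffices to prove the lemma on a torus $|s_j-1|=R$ with $R\ge1/(32k^2\sqrt c)$.

\smallskip\noindent\emph{Case 1: $c\le1/(16k^2)$.}
Take $R=c^{-1/2}=\sqrt{mn}/m$ and $\Omega_j=\{|z-n|<j\sqrt{mn}\}$. Conditions (a)--(c) hold for large $m$, and $R/2\le|s_j|\le2R$. Near the contours, $\ln X(z/n)=O(\sqrt c)$ and its $z$-derivative is $O(1/n)$. Thus~\eqref{eq:mid} gives
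\[
s\varphi_s(z)=X(u/n)^s+O(m^{-2})=X(z/n)^s+O(m^{-1})=O(1).
\]
The length of each contour divided by $|s|$ is $O(m)$. Also $D_{s,t}=stB+O(m^{-3})=O(m^{-2})$. A connected graph on $j$ vertices has at least $j-1$ edges, so all three assertions follow from~\eqref{eq:graph}. For the mean we use $u$ as the integration variable.

\smallskip\noindent\emph{Case 2: $c>1/(16k^2)$.}
Now $m$ and $n$ are comparable, and we take $R=1/(8k)$. Let $A$ be a large constant. Choose $v_j\in a+\frac12+\mathbb Z$ within $\frac12$ of $\max(\alpha,A)(k+1-j)/(k+1)$. Let $\Omega_j$ be the union of $n\Delta_j\cap\{\Re z>v_j\}$ and the discs of radius $j/(4k)$ around those $\ell_i$ that are smaller than $v_j$. Discs occur only if $\alpha<A$, and their number is bounded.

Each point in (a) lies within $(j-1)/(8k)$ of some $a+i$ with $1\le i\le m+k$, so (a) holds for large $m$. For $l>j$, the shifted curves in (b) stay at distance at least $l/(4k)-1/(8k)$ from the centres of the discs of $\Omega_j$. They also avoid its polygonal part if $A$ is large. Hence (b) holds, and (c) is clear. For $z,w$ on different contours, the same geometry gives $|z|\gtrsim1$, $|z-\ell_i|\gtrsim|z|+\ell_i$, and
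\begin{equation}\label{eq:D}
D_{s,t}(z,w)=stB(z,w)+O\big((|z|+|w|)^{-3}\big)=O\big((|z|+|w|)^{-2}\big).
\end{equation}

Call a contour point \emph{near} if $\alpha<A$ and $\Re z<A$, and \emph{far} otherwise. At far points $|X(z/n)|\lesssim(|z|/n)^2$, and~\eqref{eq:mid} gives
\begin{equation}\label{eq:far}
s\varphi_s(z)=X(u/n)^s\big(1+O(|z|^{-2})\big)=X(z/n)^s\big(1+O(|z|^{-1})\big).
\end{equation}
At near points, the $i$-th factor of the product in $\varphi_s$ has modulus at most $\exp(-\Re s/i+O(i^{-2}))$, so $|\varphi_s|\lesssim n^{-2\Re s}$. Since $\Re s\ge3/4$, we have $|\varphi_s(z)|\lesssim(|z|/n)^{3/2}$ on the whole contour. Consequently
\begin{equation}\label{eq:int}
\int_{\cC_j}|\varphi_s(z)|\,|z|^{-p}\,|\mathrm dz|\lesssim n^{1-p},\qquad p=0,1,2 .
\end{equation}
In a connected graph on $j$ vertices choose a rooted spanning tree. Bound each tree edge by $O(|z|^{-2})$, where $z$ is the variable of the child, and bound the other edges by $O(1)$. Then~\eqref{eq:int} gives $O(n^{2-j})$.

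By~\eqref{eq:D}--\eqref{eq:int}, replacing the integrands of the mean and the covariance by their leading terms on the far parts costs $O(1/n)$. For the mean we use the first form in~\eqref{eq:far} and translate the contour. If $\alpha\ge A$, this yields $nM$ and $K$. If $\alpha<A$, discard the near parts and close the far parts by segments to the origin. Both operations cost $O(n^{-3/2})$, as does the bounded displacement of the endpoints in the translation. For the added segments this follows from $|X(z/n)^s|\lesssim n^{-3/2}|z|^{3/4}$ and $|B|\lesssim(|z|+|w|)^{-2}$. The closed contours are $\partial(n\Delta_j)$, so we again obtain $nM$ and $K$.
\end{proof}

\subsection{Asymptotic capacity cumulants}\label{sec:cum}
We begin with fixed $m$. Write $m\lambda_i=\upsilon_i=1+\xi_i/\sqrt n$. On the hyperplane $\sum_i\xi_i=0$, the density of $\xi$ is proportional to
\[
\prod_{i<j}(\xi_i-\xi_j)^2\cdot\prod_i\upsilon_i^a\prod_{i<j}\Big(\frac{\upsilon_i+\upsilon_j}2\Big)^{-\theta}.
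\]
The factor after the dot tends to $e^{-|\xi|^2/2}$. For large $n$ it is at most $e^{-|\xi|^2/(4m^2)}$, because $\upsilon_i+\upsilon_j\ge2\sqrt{\upsilon_i\upsilon_j}$ and $\ln\upsilon\le\upsilon-1-(\upsilon-1)^2/(2m^2)$ on $(0,m]$. Moreover $mnC\to|\xi|^2$ pointwise, and $mnC\le|\xi|^2$ since $\upsilon\ln^2\upsilon\le(\upsilon-1)^2$. In polar coordinates, the limiting law of $|\xi|^2$ is chi-square with $m-1+m(m-1)=m^2-1$ degrees of freedom. Dominated convergence proves corollary~\ref{c1}(ii). It also gives $\E[C^k]=O(n^{-k})$, and hence~\eqref{eq:cum} for bounded $m$.

Now let $m$ be large. Appendix~\ref{app} shows that
\begin{equation}\label{eq:const}
M(1)=\frac d{n^2},\qquad(\ln M)''(1)=\mu,\qquad
\partial_s^2\partial_t^2\frac{K(s,t)}{M(s)M(t)}\Big|_{s=t=1}=\sigma^2 .
\end{equation}
For $j=0,1,2$, put $\tau_j=T_j/(mc^{j/2})$ and $\bar\tau_j=M^{(j)}(1)/c^{1+j/2}$. Note that $\bar\tau_0=d/(mn)\in[\frac12,1]$. By lemma~\ref{l3} and Cauchy's estimates, $\E[\tau_j]=\bar\tau_j+O(m^{-2})$, and every joint cumulant of order $k\ge1$ of the $\tau_j$ is $O(m^{2-2k})$.

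We use the Leonov-Shiryaev formula~\cite{LS}. It expresses the joint cumulant of $k$ products as a sum, over the partitions of all factors that connect the $k$ products, of the product of the cumulants of the blocks. In such a partition the number of factors exceeds the number of blocks by at least $k-1$. Hence the bound $O(m^{2-2k})$ extends to polynomials in the $\tau_j$, in particular to
\[
\omega=\tau_0^2,\qquad Y=\tau_0\tau_2-\tau_1^2=\omega\hat C,\qquad\text{where }\hat C=C/c .
\]
The variable $\omega$ is a function of $r$ and so is independent of $\hat C$. Apply the same formula to $\kappa_k(\omega\hat C)$. Blocks containing both variables vanish. The partitions with all copies of $\hat C$ in one block sum to $\kappa_k(\hat C)\E[\omega^k]$, and the others involve only lower cumulants of $\hat C$. Since $\E[\omega^k]\ge4^{-k}$, induction gives $\kappa_k(\hat C)=O(m^{2-2k})$. This is the last estimate in~\eqref{eq:cum}.

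For the mean,
\[
\E[\hat C]=\frac{\E[Y]}{\E[\omega]}=\frac{\bar\tau_0\bar\tau_2-\bar\tau_1^2}{\bar\tau_0^2}+O(m^{-2})=\frac\mu c+O(m^{-2}).
\]
For the variance, let $b=M'(1)/M(1)=O(\sqrt c)$ and
\[
G=T_2-2bT_1+(b^2-\mu)T_0=M(1)\,\partial_s^2\frac{P_s}{M(s)}\Big|_{s=1}.
\]
Lemma~\ref{l3}, Cauchy's estimates, and~\eqref{eq:const} give
\begin{equation}\label{eq:G}
\E[G]=O(c/m),\qquad\V[G]=M(1)^2\sigma^2+O(c^2/m).
\end{equation}
By independence, $Y-\E[\hat C]\omega=\omega(\hat C-\E[\hat C])$ has variance $\E[\omega^2]\V[\hat C]$. Expand this quadratic polynomial in $\tau$ around $\E[\tau]$. The coefficients of its linear part agree with those of $\bar\tau_0G/(mc)$ up to $O(m^{-2})$. Its quadratic part changes the variance by $O(m^{-4})$, by the cumulant bounds. Since $M(1)=c\bar\tau_0$ and $\E[\omega^2]=\bar\tau_0^4+O(m^{-2})$, we obtain $\V[\hat C]=\sigma^2/m^2+O(m^{-3})$. This proves proposition~\ref{p2}.

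The cumulants of $n(C-\mu)/\sigma$ are therefore $O(1/m)$, $1+O(1/m)$, and $O(m^{2-k})$ for $k\ge3$. The method of moments gives corollary~\ref{c1}(i).

\subsection{Variance under exponential tilting}\label{sec:tilt}
To prove proposition~\ref{p3} we may pass to subsequences and assume $c\to c_0\in(0,1]$. Fix a small $\eta>0$. Constants may now depend on $c_0$ and $\eta$. Put $y_i=\ln(x_i/n)$ and $\nu_m=\frac1n\sum_i\delta_{y_i}$. Then
\begin{equation}\label{eq:CG}
G=\sum_ie^{y_i}\big((y_i-b)^2-\mu\big),\qquad C-\mu=\frac G{T_0}-\Big(\frac{T_1}{T_0}-b\Big)^2 .
\end{equation}
The statistic $G$ has no positive exponential moments, so we truncate it. Let $\Lambda=\ln m+3\ln\ln m$. Take a smooth nondecreasing function $\chi$ with $\chi(y)=y$ on $[-\Lambda,\Lambda]$, $|\chi(y)|\le\min(|y|,\Lambda+1)$, and $\chi',\chi''=O(1)$. Set
\[
W(y)=(\chi(y)-b)^2-\mu,\qquad\tilde G=\sum_ie^{y_i}W(y_i)\le G .
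\]
For $0\le\gamma\le(1-\eta)/\ln^2m$, let $\PP_\gamma$ be the probability measure proportional to $e^{\gamma n\tilde G}\,\PP$. For large $m$,
\begin{equation}\label{eq:small}
\gamma\big(|W|+2|W'|+|W''|\big)\le1-\eta/2 .
\end{equation}

\begin{lemma}\label{l4}
Uniformly in this range of $\gamma$, we have $\V_\gamma[\tilde G]=M(1)^2\sigma^2+o(1)$.
\end{lemma}

The idea of following the variance along a convex tilt is familiar from gradient fields~\cite{NS}. Here we enclose the variance between two variational bounds that have the same limit.

\begin{proof}
\emph{Step 1: a priori bounds.} On the convex set $y_1<\dots<y_m$, the measure $\PP_\gamma$ has density proportional to $e^{-H}$, where
\[
H=\sum_i\big[ne^{y_i}(1-\gamma W(y_i))-(a+1)y_i\big]-\sum_{i<j}\big[2\ln(e^{y_j}-e^{y_i})-\theta\ln(e^{y_j}+e^{y_i})\big].
\]
Its Hessian is the quadratic form
\[
H''(v)=n\sum_i\phi(y_i)v_i^2+\sum_{i<j}J(y_i-y_j)(v_i-v_j)^2,\qquad
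J(u)=\frac1{2\sinh^2(u/2)}+\frac\theta{4\cosh^2(u/2)},
\]
with $\phi=e^y(1-\gamma(W+2W'+W''))$. By~\eqref{eq:small}, $\phi\ge\eta e^y/2$. Also $\phi\to e^y$ locally uniformly. The Brascamp-Lieb inequality~\cite{BL} for a density $e^{-H}$ with $H''>0$ states that
\begin{equation}\label{eq:BL}
\V_\gamma[F]\le\E_\gamma\sup_v\{2v\cdot\nabla F-H''(v)\}.
\end{equation}
Dropping $J$ gives
\begin{equation}\label{eq:Poi}
\V_\gamma\Big[\sum_if(y_i)\Big]\le\frac2\eta\,\E_\gamma\int e^{-y}f'(y)^2\dd\nu_m .
\end{equation}
The density vanishes on the walls $y_i=y_j$, so integration by parts gives $\E_\gamma\sum_i\zeta(y_i)\partial_iH=\E_\gamma\sum_i\zeta'(y_i)$. The choices $\zeta=1$ and $\zeta=e^y$, together with~\eqref{eq:small}, yield
\[
\tfrac12\eta n\,\E_\gamma[P_1]\le d,\qquad\tfrac12\eta n\,\E_\gamma[P_2]\le(a+2m)\E_\gamma[P_1].
\]
In particular,
\begin{equation}\label{eq:P2}
\E_\gamma\int(1+e^{2y})\dd\nu_m=O(1).
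\end{equation}
Thus~\eqref{eq:Poi} is $O(1)$ whenever $|f'|\lesssim e^y(1+y^2)$, and this includes $f=e^yW$. For such $f$, the $\gamma$-derivative of $\E_\gamma\int f\dd\nu_m$ is the covariance of $\sum_if(y_i)$ and $\tilde G$, which is $O(1)$. Hence
\begin{equation}\label{eq:LLN}
\int f\dd\nu_m=\E\int f\dd\nu_m+O(\gamma+1/n)\qquad\text{in }L^2(\PP_\gamma).
\end{equation}
Appendix~\ref{app} shows that at $c=c_0$ we have $M(s)=\int e^{sy}\dd\nu$ for a finite measure $\nu$. Its density is bounded and continuous on $\mathbb R$, and is positive exactly on an interval $\mathcal I=(y_-,y_+)$ with $-\infty\le y_-<y_+<\infty$. By lemma~\ref{l3}, the Laplace transform of $\E\nu_m$ converges to $M$ near $s=1$. With~\eqref{eq:LLN}, this shows that $\nu_m\to\nu$ vaguely in $\PP_\gamma$-probability, along any admissible sequence $\gamma=\gamma_m$.

Fix $f$ with $f'\in C_c^\infty(\mathbb R)$, and let $F=\sum_if(y_i)$. Define
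\[
\cE(\zeta)=\int e^y\zeta^2\dd\nu+\frac12\iint J(y-y')\big(\zeta(y)-\zeta(y')\big)^2\dd\nu\dd\nu,\qquad
\mathcal V=\sup_{\zeta\in C_c^\infty}\Big\{2\int\zeta f'\dd\nu-\cE(\zeta)\Big\}.
\]
Steps 2--4 show that $\V_\gamma[F]\to\mathcal V$ along any admissible sequence $\gamma_m$.

\smallskip\noindent\emph{Step 2: lower bound.} For $\zeta\in C_c^\infty$, let $v_i=\zeta(y_i)$ and $\mathcal A=\sum_i(v_i\partial_iH-\zeta'(y_i))$. Integration by parts gives
\[
\E_\gamma[\mathcal A]=0,\qquad\E_\gamma[\mathcal AF]=\E_\gamma\sum_iv_if'(y_i),\qquad\E_\gamma[\mathcal A^2]=\E_\gamma\Big[H''(v)+\sum_i\zeta'(y_i)^2\Big].
\]
The kernel $J(y-y')(\zeta(y)-\zeta(y'))^2$ extends continuously to the diagonal and vanishes at infinity. Therefore
\[
\V_\gamma[F]\ge\frac2n\E_\gamma[\mathcal AF]-\frac1{n^2}\E_\gamma[\mathcal A^2]\longrightarrow2\int\zeta f'\dd\nu-\cE(\zeta),
\]
and $\liminf\V_\gamma[F]\ge\mathcal V$.

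\smallskip\noindent\emph{Step 3: upper bound.} Take nonnegative, symmetric, continuous, compactly supported kernels $J_l(y,y')$ that increase to $J(y-y')$ off the diagonal. Let $\cE_l$ be the form $\cE$ with kernel $J_l$. Let $\cE_{l,m}$ be obtained from $\cE_l$ by replacing $\nu$ with $\nu_m$ and $e^y$ with $\phi$. The map
\[
\zeta\longmapsto\frac{f'(y)+\int J_l(y,y')\zeta(y')\dd\nu(y')}{e^y+\int J_l(y,y')\dd\nu(y')}
\]
is a contraction on bounded continuous functions. Its fixed point $\zeta_l$ has compact support, satisfies $|\zeta_l|\le\sup|e^{-y}f'|$, and maximizes $2\int\zeta f'\dd\nu-\cE_l(\zeta)$. Denote the maximum by $\mathcal V_l\ge0$. The residual
\[
\varrho(y)=f'(y)-\phi(y)\zeta_l(y)-\int J_l(y,y')\big(\zeta_l(y)-\zeta_l(y')\big)\dd\nu_m(y')
\]
is bounded, is supported in a fixed compact set, and tends to zero uniformly in probability. In~\eqref{eq:BL}, replace $J$ by $J_l$ and expand around $v_i=\zeta_l(y_i)/n$. Completing the square in the diagonal term gives
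\[
\V_\gamma[F]\le\E_\gamma\Big[2\int\zeta_lf'\dd\nu_m-\cE_{l,m}(\zeta_l)+\int\frac{\varrho^2}\phi\dd\nu_m\Big]\longrightarrow\mathcal V_l .
\]
Let $\zeta$ be a weak limit point of $(\zeta_l)$ in $L^2(\nu)$. It is a bounded function. For $j\le l$ we have $\mathcal V_l\le2\int\zeta_lf'\dd\nu-\cE_j(\zeta_l)$. Weak lower semicontinuity of $\cE_j$, followed by monotone convergence in $j$, gives
\begin{equation}\label{eq:up}
0\le\limsup\V_\gamma[F]\le2\int\zeta f'\dd\nu-\cE(\zeta).
\end{equation}
In particular $\cE(\zeta)<\infty$.

\smallskip\noindent\emph{Step 4: the bounds agree.} We approximate $\zeta$ by smooth functions in the norm $\cE^{1/2}$. Recall that $J(u)\lesssim u^{-2}$ and that $\nu$ has bounded density. For an $L$-Lipschitz function $\psi$ with values in $[0,1]$, the double integral in $\cE(\psi)$ is therefore $O(L\,\nu\{\psi\ne1\})$. The density of $\nu$ vanishes at the finite endpoints of $\mathcal I$. So there are cutoffs $\psi_\epsilon\in C_c^\infty(\mathcal I)$, tending to $1$ on $\mathcal I$, with $L=O(1/\epsilon)$ and $\nu\{\psi_\epsilon\ne1\}=o(\epsilon)$. Since $\zeta$ is bounded, the product rule for differences and dominated convergence give $\cE(\zeta-\psi_\epsilon\zeta)\to0$.

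Near the support of $\psi_\epsilon$ the density of $\nu$ is bounded below, and $J(u)\gtrsim u^{-2}$ for bounded $u$. Hence $\psi_\epsilon\zeta$ lies in the Sobolev space $H^{1/2}(\mathbb R)$. Its mollifications converge in $H^{1/2}$, and thus in the norm $\cE^{1/2}$. So the right side of~\eqref{eq:up} is at most $\mathcal V$, and $\V_\gamma[F]\to\mathcal V$. Since $\gamma=0$ is admissible, $\V_\gamma[F]-\V[F]\to0$.

\smallskip\noindent\emph{Step 5: removing the cutoff.} Let $f'$ be the limit as $m\to\infty$ of $\big(e^y((y-b)^2-\mu)\big)'$, multiplied by a smooth cutoff equal to $1$ on $[-L,L]$. We have $e^y(1+y^4)=o(1+e^{2y})$ as $|y|\to\infty$. By~\eqref{eq:Poi} and~\eqref{eq:P2}, the upper limits of $\V_\gamma[\tilde G-F]$ and $\V[G-F]$ therefore tend to zero as $L\to\infty$. Hence $\V_\gamma[\tilde G]-\V[G]\to0$, and~\eqref{eq:G} completes the proof.
\end{proof}

\subsection{Upper tail of capacity}\label{sec:tail}
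The truncation error satisfies
\begin{equation}\label{eq:trunc}
0\le G-\tilde G\lesssim\Lambda^2e^{-\Lambda}\Big(m+\sum_{y_i>\Lambda}e^{2y_i}\Big),\qquad m\Lambda^2e^{-\Lambda}\to0 .
\end{equation}
By~\eqref{eq:G} and~\eqref{eq:P2}, $\E[\tilde G]=o(1)$. Let $t_1\le(1-\eta)t_*$ satisfy $nt_1\to\infty$, and take $\gamma=n^2t_1/(\sigma^2d)$, which is admissible. Integrating lemma~\ref{l4} once and twice in $\gamma$ gives
\begin{equation}\label{eq:mgf}
\E_\gamma[n\tilde G]=(1+o(1))\,t_1d,\qquad\ln\E\big[e^{\gamma n\tilde G}\big]=(1+o(1))\frac{n^2t_1^2}{2\sigma^2}.
\end{equation}

\noindent\emph{Upper bound.} The event $d\le r\le2d$ is independent of $C$ and has probability at least $1/3$ for large $m$. On this event, all $y_i\le\ln(2m)\le\Lambda$ and $nT_0\ge d$. If also $C\ge\mu+t$, then~\eqref{eq:CG} and~\eqref{eq:trunc} give $n\tilde G\ge td-o(n)=(1-o(1))td$. Markov's inequality with $t_1=\min(t,(1-\eta)t_*)$ yields
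\[
-\ln\PP(C\ge\mu+t)\ge(1-o(1))\frac{n^2}{\sigma^2}\Big(t_1t-\frac{t_1^2}2\Big)\ge(1-\eta-o(1))\,I(t).
\]

\noindent\emph{Lower bound below the threshold.} Let $t_1$ and $\gamma$ be as in~\eqref{eq:mgf}, and work under $\PP_\gamma$. By lemma~\ref{l4} and~\eqref{eq:mgf}, $n\tilde G/(t_1d)\to1$ in probability. By~\eqref{eq:LLN} and lemma~\ref{l3}, $nT_0/d\to1$ and $T_1/T_0-b=O(t_1)$ in probability. Note that $t_1\to0$ and $G\ge\tilde G$. Then~\eqref{eq:CG} and~\eqref{eq:P2} show that, for a large constant $L$, the event
\[
\mathcal B=\Big\{C\ge\mu+(1-\eta)t_1,\ \ \sum_i\lambda_i^2\le L/m\Big\}
\]
and the inequality $n\tilde G\le(1+o(1))t_1d$ hold together with probability at least $1/2$. Undoing the tilt gives
\begin{equation}\label{eq:low}
-\ln\PP(\mathcal B)\le(1+o(1))\frac{n^2t_1^2}{2\sigma^2}.
\end{equation}
If $t\le(1-\eta)^2t_*$, the choice $t_1=t/(1-\eta)$ gives
\[
-\ln\PP(C\ge\mu+t)\le\big((1-\eta)^{-2}+o(1)\big)I(t).
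\]

\noindent\emph{Lower bound in the remaining range.} Let $t>(1-\eta)^2t_*$. Write $\lambda_m=p$ and $\lambda_i=(1-p)\lambda_i'$ for $i<m$. Primes will refer to the ensemble of dimensions $(m-1,n-1)$, which has the same exponent $a$. Where $p>(1-p)\max_i\lambda_i'$, the density of $(p,\lambda')$ with respect to $\mathrm dp\dd\PP'$ is
\begin{equation}\label{eq:spike}
\frac{\Gamma(d)Z'(\ell')}{\Gamma(d')Z(\ell)}\,p^a(1-p)^{d'-1}\prod_{i<m}\frac{(p-(1-p)\lambda_i')^2}{(p+(1-p)\lambda_i')^\theta}.
\end{equation}
Put $t_1=(1-\eta)^2t_*$ and $t_2=t-(1-\eta)t_1$. Restrict to
\[
\lambda'\in\mathcal B',\qquad(1+\eta)t_2\le p\ln^2m\le(1+2\eta)t_2 .
\]
Then $\ln^{-4}m\lesssim p=o(1)$, $\max_i\lambda_i'=O(m^{-1/2})$, and $S'\ge-\ln\sum_i\lambda_i'^2\ge\ln m-O(1)$. Splitting the variance~\eqref{eq:C} between the largest eigenvalue and the others gives
\[
C=(1-p)C'+p(1-p)\Big(S'+\ln\frac p{1-p}\Big)^2\ge\mu'+(1-\eta)t_1+(1+\eta-o(1))t_2 .
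\]
By~\eqref{eq:HS} and~\eqref{eq:BH}, $\mu'-\mu=O(n^{-1/2})=o(t_2)$. So $C\ge\mu+t$ on this set for large $m$.

On the same set, the length of the $p$-interval times all factors of~\eqref{eq:spike} other than $(1-p)^{d'-1}$ is at least $e^{-O(n\ln n)}$. This loss is negligible, because $I(t)\gtrsim n^2/\ln^4m$. Applying~\eqref{eq:low} to $\PP'(\mathcal B')$, we find
\[
-\ln\PP(C\ge\mu+t)\le(1+o(1))\Big(\frac{n^2t_1^2}{2\sigma^2}+(1+2\eta)\frac{d\,t_2}{\ln^2m}\Big)=(1+O(\eta)+o(1))\,I(t),
\]
with an absolute constant in $O(\eta)$. Letting $\eta\to0$ in the three bounds proves proposition~\ref{p3}.

\section{Conclusion and outlook}\label{sec:con}
For the Hilbert-Schmidt and Bures-Hall ensembles, we have extended the average capacity to all integer moments, uniform cumulant estimates, and Gaussian and chi-square limit laws. For comparable dimensions we have also located the point where the upper tail ceases to be Gaussian. Formula~\eqref{eq:mom} is a multiple sum, and we have not reduced the finite-size variance to single sums like those found for the mean in~\cite{Wei}. Other questions not treated here are the lower tail, the upper tail when $m/n\to0$ or when $t$ is of order $\ln^2m$, and the rate of convergence in corollary~\ref{c1}.

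\appendix
\section{Evaluation of the contour integrals}\label{app}
We prove~\eqref{eq:const} and then construct the measure $\nu$ of section~\ref{sec:tilt}. For~\eqref{eq:const} we may assume $c<1$, by continuity.

\paragraph{Factorization of $K$.} Let $v=X'/X$. Integrating~\eqref{eq:MK} by parts once in $z$, and separately once in $w$, gives
\[
\Big(\frac1s+\frac1t\Big)K(s,t)=\oint\!\!\oint X(z)^sX(w)^t\Big[\frac{v(z)-v(w)}{z-w}+\theta\,\frac{v(z)+v(w)}{z+w}\Big]\dd z\dd w .
\]
By partial fractions, the bracket equals
\begin{align*}
&\frac1{(z-1)(w-1)}-\frac1{zw}-\frac1{(z-1+c)(w-1+c)}&&(\theta=0),\\
&\frac4{(z^2-1)(w^2-1)}-\frac{4(1-q)}{(z^2-1+q)(w^2-1+q)}&&(\theta=1).
\end{align*}
For $\theta=0$ we eliminate $1/(z-1)$ and $1/(w-1)$ by means of $\oint X^sv\dd z=0$. After the substitution $y=z^{1+\theta}$, each remaining integral is a case of
\[
\oint y^\beta\Big(1+\frac q{y-1}\Big)^{\beta'}(y-1)^{j-1}\dd y=\sum_{k\ge j}\binom{\beta'}k\binom\beta{k-j}q^k,\qquad j=0,1 .
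\]
This identity follows from binomial expansion on a circle around $1$ with radius between $q$ and $1$.

Below we put $s=1+\epsilon$ and drop terms of order $\epsilon^3$. For $F=1+f_1\epsilon+f_2\epsilon^2$ and $\tilde F=1+\tilde f_1\epsilon+\tilde f_2\epsilon^2$, direct differentiation gives
\begin{align*}
Q(F,\tilde F)&:=\partial_s^2\partial_t^2\Big[\frac{st}{s+t}F(s)\tilde F(t)\Big]_{s=t=1}\\
&=2f_2\tilde f_2+f_1\tilde f_2+f_2\tilde f_1+f_1\tilde f_1-\frac{f_2+\tilde f_2}2-\frac{f_1+\tilde f_1}4+\frac14 .
\end{align*}
The series are summed by partial fractions, using $\sum_{k\ge2}q^k/(k(k-1))=qg$.

\paragraph{Hilbert-Schmidt ensemble.} Here $M=c\tilde M$ and $K=\frac{cst}{s+t}\big(U(s)V(t)+V(s)U(t)\big)$, where
\begin{align*}
\tilde M&={}_2F_1(1-s,-s;2;c)=1+\tfrac c2\epsilon+\big(\Li(c)-\tfrac{1+c}2g-\tfrac c4\big)\epsilon^2,\\
U&={}_2F_1(1-s,-s;1;c)=1+c\epsilon+(\Li(c)-cg)\epsilon^2,\\
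V&=s\,{}_2F_1(1-s,1-s;2;c)=1+\epsilon+(\Li(c)-g)\epsilon^2 .
\end{align*}
The first line gives $M(1)=c=d/n^2$ and the value of $\mu$ in~\eqref{eq:HS}. With $h=g+c/2$,
\[
U/\tilde M=1+\tfrac c2\epsilon+\tfrac{1-c}2h\epsilon^2,\qquad V/\tilde M=1+\big(1-\tfrac c2\big)\epsilon-\tfrac{1-c}2h\epsilon^2 .
\]
The last quantity in~\eqref{eq:const} is therefore
\[
\frac2c\,Q\big(U/\tilde M,V/\tilde M\big)=1-\frac c2+\frac{(1-c)^2}c\,h(1-h)=\sigma^2 .
\]

\paragraph{Bures-Hall ensemble.} Here $M=\frac q2\tilde M$ and $K=\frac{st}{s+t}\big(U(s)U(t)-(1-q)V(s)V(t)\big)$, where
\begin{align*}
\tilde M&={}_2F_1\big(1-s,\tfrac{1-s}2;2;q\big)=1+\tfrac12(\Li(q)-g)\epsilon^2,\\
U&={}_2F_1\big(-s,\tfrac{1-s}2;1;q\big)=1+\tfrac q2\epsilon+\tfrac12(\Li(q)-qg)\epsilon^2,\\
V&={}_2F_1\big(1-s,\tfrac{1-s}2;1;q\big)=1+\tfrac12\Li(q)\epsilon^2 .
\end{align*}
The first line gives $M(1)=q/2=d/n^2$ and the value of $\mu$ in~\eqref{eq:BH}. Further,
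\[
U/\tilde M=1+\tfrac q2\epsilon+\tfrac{1-q}2g\epsilon^2,\qquad V/\tilde M=1+\tfrac g2\epsilon^2 .
\]
The last quantity in~\eqref{eq:const} is therefore
\[
\frac4{q^2}\Big[Q\big(U/\tilde M,U/\tilde M\big)-(1-q)\,Q\big(V/\tilde M,V/\tilde M\big)\Big]=1+\frac{2(1-q)}q\,g(1-g)=\sigma^2 .
\]

\paragraph{The limiting measure.} Let $0<c\le1$. We use the curve on which $X$ is real, as in Biane's description of free convolution with a semicircle law~\cite{Biane}. We have $\Im X(z)=(1-N(z))\Im z$, where
\begin{align*}
X&=z+c+\frac c{z-1},&N&=\frac c{|z-1|^2}&&(\theta=0),\\
X&=z+\frac q2\Big(\frac1{z-1}+\frac1{z+1}\Big),&N&=\frac q2\Big(\frac1{|z-1|^2}+\frac1{|z+1|^2}\Big)&&(\theta=1).
\end{align*}
On the real axis, $N$ increases on $[0,1)$ and decreases on $(1,\infty)$, and $N(0)\le1\le N(1-c)$. The last inequality is strict for $c<1$. For $\Im z>0$, the derivative of $N$ in $\Im z$ is negative. Thus the set $\{N=1\}$ in the open first quadrant is a smooth arc with endpoints in $[0,1-c]$ and $(1,\infty)$. Together with its mirror image it forms a contour for $M$, which passes through $0$ when $c=1$.

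On this arc $X$ is real. Also $X'\ne0$ there, since otherwise equality in the triangle inequality would force $(z-1)^{-2}>0$. Hence $X$ maps the arc bijectively onto an interval $(x_-,x_+)$. We have $x_-\ge0$, because $X\ge0$ at both endpoints. Let $z(x)$ be the inverse map. Integration by parts gives, for $s>0$,
\[
M(s)=\frac1\pi\int_{x_-}^{x_+}x^{s-1}\Im z(x)\dd x,
\]
where the orientation is fixed by $M(1)>0$. So $M(s)=\int e^{sy}\dd\nu$, where $\nu$ has density $\pi^{-1}\Im z(e^y)$ on $(\ln x_-,\ln x_+)$ and zero elsewhere. This density is bounded and continuous on $\mathbb R$, and it is positive on that interval. Finally, $\nu$ has mass at most $1$, since it is the vague limit of the measures $\E\nu_m$.

\end{document}
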